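# How Many Dimensions Can Curvature Save? The Manifold Effect under Distance Concentration

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-dimensional data is often said both to have nearly equal pair-wise distances and to lie near a non-linear manifold. We ask how much better than principal component analysis (PCA) a curved manifold can fit the data once all distances are close to a common value $D$. Bending is limited by the reach $\tau$ of the manifold. For $n$ samples with $d$ independent and identically distributed (IID) features, the least dimension of a manifold through the data has a sharp threshold at $\tau=D/2$, where it jumps from one to order $\min(n,d)$. For $\tau\ge\sqrt{3/8}\,D$, this dimension is asymptotically the number of principal components that explain the fraction $1-D^2/(8\tau^2)$ of the variance. For $\tau\ge D$, we find the optimal fitting error in every dimension as an explicit function of the PCA error. For manifolds of bounded dimension, we find it for every reach and all data with concentrated distances. Such manifolds explain a positive share of the variance exactly when $\tau<D$.

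## 1 Introduction

Two pictures of high-dimensional data are in common use. In the first, distances are nearly equal [1], [2], and the samples resemble the vertices of a regular simplex [3]. In the second, the samples lie near a curved manifold. Peng, Gui and Wu [4] study both pictures for IID features, under the names distance concentration and manifold effect. Their evidence for a non-linear manifold is linear: when $d\gg n$, the cumulative contribution ratio (CCR) of the first $n$ principal components is one. This suggests a question that joins the two halves of their paper. *Once distances have concentrated, how much can a curved manifold gain over PCA?*

The question needs a limit on bending, since a curve can be threaded through any finite set. We use the reach [5], which controls both curvature and the gaps between different sheets. For example, the reach of a circle is its radius, and the reach of a Swiss Roll is at most half the gap between its layers. Infinite reach gives back PCA.

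Earlier work treats related questions. Fefferman, Mitter and Narayanan [6] use the same least-squares error as we do. They give an algorithm that tests for a good manifold, up to factors in the reach that depend on its dimension. Other studies assume that a manifold or a latent space generates the data [7], [8]. Closest to our geometry, Kiani, Wang and Weber [9] construct curves of reach $O(d^a)$, $a<1/2$, that visit $2^{d^{\Omega(1)}}$ orthants of the cube. They also bound the volume of manifolds of fixed dimension whose reach is much larger than $\sqrt d$. All of our thresholds lie at the remaining scale $\tau\asymp\sqrt d$. We know of no previous determination of the optimal dimension or error there.

Our results are the following.

- We prove that all data with concentrated distances lies on a closed curve when $\tau<D/2$. When $\tau>D/2$, the dimension of every manifold through the data must carry a positive CCR (Theorem 1).
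- We compute the optimal error of low-dimensional manifolds for every reach (Theorem 2). For $\tau\ge D$, we bound the error from below in every dimension (Theorem 3).
- We show that IID data attains the bound of Theorem 3, and that of Theorem 1 when $\tau\ge\sqrt{3/8}\,D$. This holds for every growing sample size that is subexponential in $d$ (Theorem 4).

Section 2 collects the tools. Section 3 assumes only distance concentration, Section 4 treats IID data, and Section 5 states what remains open.

## 2 Background Mathematics

All norms are Euclidean. A *manifold* is a connected smooth submanifold of $\mathbb R^d$ that is closed as a subset. It may have a boundary. Its *reach* is the supremum of those $\tau$ for which every point at distance less than $\tau$ from it has a unique nearest point on it. We write $\operatorname{av}$ for the average over $i=1,\dots,n$, and $s_+=\max(s,0)$.

**Federer's Criterion** [5, Theorem 4.18]**:** A closed set $M$ has reach at least $t$ if and only if its tangent cones satisfy
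$$\operatorname{dist}\big(y-p,\operatorname{Tan}(M,p)\big)\le \frac{|y-p|^2}{2t}\qquad\text{for all }p,y\in M.\tag{1}$$
The inequality is automatic when $|y-p|\ge2t$.

In the next two statements, the matrix $Z$ has IID entries from a fixed bounded law with mean zero and variance one.

**Singular Value Bound** [10, Theorem 4.6.1]**:** If $Z$ is $N\times k$ with $N\ge k\to\infty$, then with probability tending to one all its singular values are $\sqrt N+O(\sqrt k)$.

**Isotropic Marchenko–Pastur Law** (a special case of [11, Theorem 2.4])**:** Let $Z$ be $d\times n$, let $n/d$ have a finite positive limit, and put $G=Z^TZ/d$. For fixed $z$ with $\operatorname{Im}z>0$ and fixed $\epsilon>0$, uniformly in unit vectors $v$,
$$\mathbb P\Big(\Big|v^T(G-z)^{-1}v-\int\frac{d\pi(\lambda)}{\lambda-z}\Big|>\epsilon\Big)=O(n^{-3}).$$
Here $\pi$ is the limiting Marchenko–Pastur law, which has mean one and no atom outside zero.

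**Lemma 1:** Let $M$ be a manifold of reach at least $t$, and let $p$ be a point of $M$ nearest to the origin. Let $Q$ be the orthogonal projection onto $(T_pM+\mathbb Rp)^\perp$. If $\nu=Qb-\theta p$ with $b\in\mathbb R^d$, $\theta\ge0$ and $|\nu|\le1$, then
$$2t\langle y-p,\nu\rangle\le|y-p|^2\qquad\text{for all }y\in M.$$

***Proof:*** Every $\xi\in\operatorname{Tan}(M,p)$ has $\langle p,\xi\rangle\ge0$, so $\langle\nu,\xi\rangle\le0$. Hence $\langle y-p,\nu\rangle\le|y-p-\xi|$, and Eq. (1) applies. ∎

**Lemma 2:** Let $d\ge3$ and let $e$ be a unit vector. Suppose that the projections $z_i$ of $x_1,\dots,x_n$ onto $e^\perp$ have mutual distances at least $\Delta>2t$. Then a closed curve of reach at least $t$ contains all the $x_i$.

***Proof:*** We use the classical closure of a braid. Since $\dim e^\perp\ge2$, we can move $(z_1,\dots,z_n)$ smoothly to $(z_2,\dots,z_n,z_1)$ in unit time, without collisions and at rest near both ends. Multiply this motion by a smooth factor that is at least one, equals one near the ends, and is large while the points move. Joining the tracks gives a smooth map $\zeta:\mathbb R/n\mathbb Z\to e^\perp$ with $\zeta=z_i$ near $s=i$ and
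$$|\zeta(s+j)-\zeta(s)|\ge\Delta\qquad\text{for integers }j\not\equiv0\pmod n.$$

Take a smooth simple closed curve $\kappa$ of length one and unit speed in a plane containing $e$, with $\kappa(s)=se$ near zero. Let $U(s)$ be the rotation in this plane that takes $e$ to $\kappa'(s)$, and set
$$\gamma(s)=L\kappa(s)+U(s)\zeta(s).$$
Near $s=i$ this equals $L(s-i)e+z_i$, so $\gamma$ contains $x_i$ when $L$ is large.

Suppose that $|\gamma(s')-\gamma(s)|<2t$. Then $s'=s+j+\theta$ with $j$ an integer and $\theta=O(1/L)$, and
$$\gamma(s')-\gamma(s)=L\theta\kappa'(s)+U(s)\big(\zeta(s+j)-\zeta(s)\big)+O(1/L).$$
The first two terms are orthogonal, which forces $j\equiv0\pmod n$ for large $L$. Since $|\gamma'|=L+O(1)$ and $|\gamma''|=O(L)$, the chord then has length at least $L|\theta|/2$ and lies within $O(L\theta^2)$ of the tangent line. Thus $\gamma$ is embedded and satisfies Eq. (1) for large $L$. ∎

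## 3 Distance Concentration

This section is deterministic. We first derive two inequalities that constrain every fitted manifold, and then apply them in three regimes.

### 3.1 Two Inequalities

**Definition:** Given $x_1,\dots,x_n\in\mathbb R^d$, let $r^2$ be the sum of the eigenvalues of their covariance matrix. Let $CCR(m)$ be the share of the $m$ largest eigenvalues in this sum. The relative error of PCA is $\beta(m)=\sqrt{1-CCR(m)}$. Its non-linear counterpart is
$$\rho(m,t)=\inf_M\frac1r\Big(\operatorname{av}\operatorname{dist}(x_i,M)^2\Big)^{1/2},$$
where $M$ ranges over manifolds of dimension at most $m$ and reach at least $\tau=tr$. Let $m^*(t)$ be the least dimension of a manifold of reach at least $tr$ that contains all the samples.

A sequence of data sets is *concentrated* if $n\to\infty$ and the relative distance ratio $(D_{\max}-D_{\min})/D_{\min}$ of its pair-wise distances tends to zero.

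Throughout, $t>0$ is fixed, and the data is normalized to have mean zero and $r=1$. Affine subspaces are admissible, so $\rho(m,t)\le\beta(m)\le1$.

The mean of $|x_i-x_j|^2$ over all $i,j$ is $2$, and its mean over $j$ is $|x_i|^2+1$. For concentrated data the common distance is therefore $D=\sqrt2$, and
$$\varepsilon_n:=\max_{i,j}|\langle x_i,x_j\rangle-\delta_{ij}|\to0.$$
The reaches $D/2$ and $D$ correspond to $t=1/\sqrt2$ and $t=\sqrt2$. The rows of the Gram matrix sum to zero, so $\varepsilon_n\ge1/n$. Its norm is at most $1+n\varepsilon_n$, and hence
$$CCR(1)=\max_{|e|=1}\operatorname{av}\langle x_i,e\rangle^2\le2\varepsilon_n\to0.\tag{2}$$

The usual tangent-plane estimate applies Eq. (1) at a sample. It gives $\beta(m^*)\le 1/t+o(1)$, which says nothing for $t\le1$. We work instead at the point of the manifold nearest to the mean.

Take manifolds $M$ of dimension at most $m=m_n$ and reach at least $t$, and points $y_i\in M$ with $\operatorname{av}|x_i-y_i|^2\le1$. Translating $M$ and the $y_i$ so that $\operatorname{av}y_i=0$ does not increase this error. After this translation, let $p$ and $Q$ be as in Lemma 1. By passing to a subsequence, we may assume that the following limits exist:
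$$\rho^2=\lim\operatorname{av}|x_i-y_i|^2,\quad R=\lim\operatorname{av}|y_i|^2,\quad h=\lim|p|,\quad w=\lim\operatorname{av}|Qy_i|,\quad\beta=\lim\beta(m).$$
They satisfy $h^2\le R\le(1+\rho)^2$ and $w^2\le R$. The kernel of $Q$ has dimension at most $m+1$, and $|x_i|\to1$ uniformly. Together with Eq. (2), this gives
$$\operatorname{av}|Qx_i|^2\ge\beta^2-o(1),\qquad\operatorname{av}\langle Qx_i,y_i\rangle\le w+o(1).\tag{3}$$
Each lower bound below is proved for every such subsequence, which suffices.

**Lemma 3:** We have
$$4t^2w^2\le(R+h^2)^2-4t^2h^2.\tag{4}$$
If $\rho\le t$ and $K=1+2t\rho-\rho^2$, we also have
$$4t^2\beta^2\le K^2+h^2(2K+h^2-4t^2).\tag{5}$$

***Proof:*** We read $0/0$ as zero.

*Part I:* Put $w_n=\operatorname{av}|Qy_i|$, and apply Lemma 1 to $y_i$ with
$$\nu_i=\frac{w_nQy_i/|Qy_i|-p}{\sqrt{w_n^2+|p|^2}}.$$
Since $Qp=0$ and $\operatorname{av}y_i=0$, averaging gives $2t\sqrt{w_n^2+|p|^2}\le\operatorname{av}|y_i|^2+|p|^2$. This proves Eq. (4).

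*Part II:* Put $\ell_i=\sqrt{|Qx_i|^2+|p|^2}$, $\nu_i=(Qx_i-p)/\ell_i$ and $\rho_i=|x_i-y_i|$. If $\ell_i>0$, Lemma 1 says that $|y_i-p-t\nu_i|\ge t$. Hence $|x_i-p-t\nu_i|\ge(t-\rho_i)_+$. We square this and use $\langle x_i-p,\nu_i\rangle=\ell_i-\langle x_i,p\rangle/\ell_i$ to obtain
$$2t\ell_i\le|x_i-p|^2+\phi(\rho_i)+2t\big|\langle x_i,p/|p|\rangle\big|,\qquad\phi(s)=t^2-(t-s)_+^2.$$
This also holds if $\ell_i=0$.

The function $\sigma\mapsto\phi(\sqrt\sigma)^2$ is concave, since its derivative is $2(t-\sqrt\sigma)(2t-\sqrt\sigma)$ up to $t^2$ and zero afterwards. We take root mean squares over $i$. Jensen's inequality and Eq. (2)–(3) give
$$2t\sqrt{\beta^2+h^2}\le1+h^2+\phi(\rho)=K+h^2.$$
Squaring proves Eq. (5). ∎

### 3.2 Exact Fit

**Theorem 1:** Let the data be concentrated.

*i*) If $t<1/\sqrt2$, then eventually $m^*(t)=1$.

*ii*) If $t>1/\sqrt2$, then
$$\liminf CCR(m^*(t))\ge\min\Big\{2-\frac1{t^2},\ 1-\frac1{4t^2}\Big\}>0.\tag{6}$$

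***Proof:*** *i*) Put $k=\lfloor\varepsilon_n^{-1/2}\rfloor\le n$ and $S=x_1+\dots+x_k$. Then $k\to\infty$, $|S|^2\ge k-1$, and $|\langle S,x_i\rangle|\le2$ for all $i$. The projections of the samples onto $S^\perp$ therefore have mutual distances $\sqrt2-o(1)>2t$. Eq. (2) forces $d\to\infty$, so Lemma 2 applies.

*ii*) Take $m=m^*(t)$ and $y_i=x_i$. Then $\rho=0$, $K=1$ and $h\le1$. Eq. (5) gives $4t^2\beta^2\le1+(3-4t^2)_+$, which is Eq. (6). ∎

### 3.3 Manifolds of Low Dimension

By Eq. (2), the next result covers every bounded $m$. In this regime PCA explains a vanishing share of the variance.

**Theorem 2:** If the data is concentrated, $m\ge1$ and $CCR(m)\to0$, then
$$\rho(m,t)\to\min\{1,(\sqrt2\,t-1)_+\}.$$

***Proof:*** Put $c=\sqrt2\,t$. By Theorem 1 we may assume that $c\ge1$. For $\lambda>c$, Theorem 1 and a dilation give a curve of reach at least $t$ through the points $\lambda x_i$. Its error is at most $\lambda-1$. Letting $\lambda\downarrow c$ and using $\rho(m,t)\le1$ proves the upper bound.

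For the lower bound, $\beta=1$ and Eq. (3) imply $\operatorname{av}|x_i-Qx_i|^2\to0$. Thus $\operatorname{av}\langle x_i,y_i\rangle\le w+o(1)$, and $\rho^2\ge1-2w+R$.

The right side of Eq. (4) is convex in $h^2\in[0,R]$. Testing the endpoints, either $R\ge2tw$ or $R^2\ge t^2(w^2+R)\ge2t^2w^2$. In both cases $R\ge cw$, so
$$\rho^2\ge1-2w+w\max(w,c).$$
The right side is affine on $[0,c]$ and increasing afterwards. Its minimum is $\min\{1,(c-1)^2\}$. ∎

### 3.4 Manifolds of Large Reach

We now allow arbitrary dimensions. Define
$$\Psi_t(\beta)=\Big(t-\sqrt{t^2-2t\beta+1}\Big)_+.$$
This is the depth of the point $(\sqrt{1-\beta^2},\beta)$ inside the disc of radius $t$ centered at $(0,t)$.

**Theorem 3:** If the data is concentrated and $t\ge\sqrt2$, then uniformly in $m$,
$$\rho(m,t)\ge\Psi_t(\beta(m))-o(1).$$

***Proof:*** Since $\rho\le1<t$, the claim $\rho\ge\Psi_t(\beta)$ is equivalent to $2t\beta\le K$. Suppose that $2t\beta>K$, and put $c=\sqrt2\,t\ge2$.

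*Part I:* The manifold must then be far from the mean. As $K\le2t$, Eq. (5) gives
$$h^2>4t^2-2K\ge4t(t-1)>t^2.$$
In particular $\rho\ge h-1>0$ and $R>t^2$. The function $s\mapsto(R+s)^2-4t^2s$ thus increases on $[h^2,R]$, and Eq. (4) gives $w^2\le R^2/t^2-R$. Equivalently, $4c^2w^2\le(3R-c^2)^2-(R-c^2)^2$. Since $3R>c^2$, we get
$$2cw\le3R-c^2.\tag{7}$$

*Part II:* Put $\gamma=\rho/(2c)\le1/4$. Completing a square shows that
$$(1-3\gamma)\Big[2\langle x_i-c\gamma Qx_i,y_i\rangle-(1-3\gamma)|y_i|^2\Big]\le|x_i-c\gamma Qx_i|^2.$$
We average this, using Eq. (3), Eq. (7) and $\operatorname{av}(2\langle x_i,y_i\rangle-|y_i|^2)\to1-\rho^2$. The result is
$$(1-3\gamma)(1-\rho^2+\gamma c^2)\le1-\rho\Big(1-\frac\rho4\Big)\beta^2.$$
After rearranging and multiplying by $c/\rho$, it becomes
$$c\Big(1-\frac\rho4\Big)\beta^2\le\frac74c\rho-\frac{c^2}2+\frac32(1-\rho^2).$$

Our assumption reads $\beta>\rho+(1-\rho^2)/(2t)$. Since $\sqrt2>7/5$, it implies $c\beta^2>c\rho^2+\frac75\rho(1-\rho^2)$. Combining the two inequalities,
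$$\Phi(c):=\frac{c^2}2+c\Big(\rho^2-\frac{\rho^3}4-\frac{7\rho}4\Big)+(1-\rho^2)\Big(\frac{7\rho}5-\frac{7\rho^2}{20}-\frac32\Big)<0.$$
However, $\Phi'(c)\ge c-7/4>0$ for $c\ge2$, and
$$\Phi(2)=\frac{1-\rho}{20}\big(10-32\rho+31\rho^2-7\rho^3\big)=\frac{1-\rho}{540}\Big[(3\rho-2)^2(65-21\rho)+10\Big]\ge0.$$
This contradiction proves the theorem. ∎

## 4 Manifold Effect

We now return to the IID model of [4] and construct manifolds that match the bounds above. We start from a nearly optimal linear subspace and bend it along a circular arc towards each sample. There may be far more arcs than dimensions, so the difficulty is to keep their curvatures from adding up.

### 4.1 Theoretical Analysis

**Definition:** Let $\Omega_t=\{(u,v):u>0,\ 0<v<t,\ u^2+(v-t)^2>t^2\}$.

**Lemma 4:** For every $(u,v)\in\Omega_t$ there is $\delta>0$, independent of $n$ and all dimensions, with the following property. Let $E$ be a subspace, and let $a_i\in E$ and $b_i\in E^\perp$ be unit vectors, $1\le i\le n$. Suppose that
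$$|\langle a_i,a_j\rangle|,\ |\langle b_i,b_j\rangle|\le\delta\quad(i\ne j),\qquad|u_i-u|,\ |v_i-v|\le\delta.$$
Then there is a smooth map $F:E\to E^\perp$ whose graph has reach at least $t$ and contains every $u_ia_i+v_ib_i$.

***Proof:*** Implied constants depend only on $t,u,v$.

*Part I: The profile.* Fix $u_*$ with $\sqrt{2tv-v^2}<u_*<\min(u,t)$. For a function $k$ with values in $[0,1)$ and for $0\le\sigma\le1$, put
$$g(s,\sigma)=\int_0^s\frac{\sigma k(x)}{\sqrt{1-\sigma^2k(x)^2}}\,dx.$$
The choice $k(x)=\min(x_+,u_*)/t$ gives $g(u_*,1)=t-\sqrt{t^2-u_*^2}>v$. We shift, shrink and mollify this choice slightly. This produces a smooth $k$ and constants $\eta>0$ and $t'>t$ with
$$k=0\text{ on }(-\infty,\eta],\qquad0\le k'\le1/t',\qquad\sup k<1,\qquad g(u_*,1)>v.$$
The derivatives $g_s,g_{ss},g_{s\sigma}$ are $O(1)$, while $g_\sigma$ and $g_{\sigma\sigma}$ are $O(|s|)$.

For fixed $\sigma$, the graph of $g$ is convex, and the sine of its slope angle is $\sigma k$. This sine grows with $s$ at rate at most $1/t'$. On a lower semicircle of radius $t'$ it grows at exactly that rate. Comparing slopes, as in Blaschke's rolling theorem, the graph avoids every open disc of radius $t'$ tangent to it from above. That is,
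$$0\le\frac{g(s')-g(s)-g_s(s)(s'-s)}{\sqrt{1+g_s(s)^2}}\le\frac{(s'-s)^2+(g(s')-g(s))^2}{2t'}.\tag{8}$$

*Part II: The map.* Fix a small $\epsilon>0$. Choose a smooth $\chi:E\to[0,1]$ that equals one for $|z|\le u+1$, vanishes for $|z|\ge L$, and satisfies
$$|\nabla\chi(z)|+\|\nabla^2\chi(z)\|\le\frac{\epsilon}{1+|z|}.\tag{9}$$
A fixed cutoff applied to a small multiple of $\log(1+|z|^2)$ does this, with $L$ independent of the dimension.

If $\delta$ is small, then $u_i>u_*$ and $0<v_i<g(u_*,1)$. By continuity there are $\sigma_i\in[0,1]$ with $g(u_i,\sigma_i)=v_i$. Define
$$F(z)=\sum_{i=1}^ng\big(\langle z,a_i\rangle,\sigma_i\chi(z)\big)\,b_i.$$
When $\delta\le1$ and $(u+1)\delta\le\eta$, only the $i$th term survives at $u_ia_i$. Hence $F(u_ia_i)=v_ib_i$.

Call $i$ *active* at $z$ if $\langle z,a_i\rangle>\eta$. The other terms of $F$ vanish at $z$ together with their derivatives. Fix an integer $N>2(L+2t)^2/\eta^2$, and require $2N\delta\le\epsilon$. Any $N$ of the $a_i$ have a Gram matrix of norm at most two, so $N$ active indices would give $N\eta^2\le2|z|^2$. Thus fewer than $N$ indices are active when $|z|\le L+2t$.

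*Part III: The reach.* We check Eq. (1) for the graph points above $z$ and $z'=z+\Delta$, where we may assume $|\Delta|<2t$. If the segment $[z,z']$ misses the support of $\chi$, then $F$ vanishes near it and there is nothing to prove. Otherwise the set $J$ of indices active at $z$ or $z'$ has at most $2N$ elements. The matrices $A$ and $B$ with columns $a_i$ and $b_i$, $i\in J$, then satisfy
$$\|A^TA-I\|,\ \|B^TB-I\|\le\epsilon.\tag{10}$$

Let $f(s,\theta)=(g(s_i,\sigma_i\theta))_{i\in J}$, and put $s=A^Tz$, $s'=A^Tz'$, $\theta=\chi(z)$ and $\theta'=\chi(z')$. By Eq. (9),
$$\theta'-\theta=O\Big(\frac{\epsilon|\Delta|}{1+|z|}\Big),\qquad\theta'-\theta-\langle\nabla\chi(z),\Delta\rangle=O\Big(\frac{\epsilon|\Delta|^2}{1+|z|}\Big).$$
The vectors $f_\theta$ and $f_{\theta\theta}$ have norm $O(1+|z|)$ at $s$ and $s'$, and $f_\theta$ is $O(1)$-Lipschitz in its first argument. Taylor's formula therefore gives
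$$f(s',\theta')=f(s',\theta)+f_\theta(s,\theta)\langle\nabla\chi(z),\Delta\rangle+O(\epsilon|\Delta|^2).$$
Set $\Lambda=\operatorname{diag}(g_s(s_i,\sigma_i\theta))$, $\xi=f(s',\theta)-f(s,\theta)$ and $q=\xi-\Lambda(s'-s)$. Then $\xi=O(|\Delta|)$, $q=O(|\Delta|^2)$, and
$$\begin{aligned}
DF(z)&=B\Lambda A^T+O(\epsilon),\\
F(z')-F(z)&=B\xi+O(\epsilon|\Delta|),\\
F(z')-F(z)-DF(z)\Delta&=Bq+O(\epsilon|\Delta|^2).
\end{aligned}\tag{11}$$

Let $W=\Delta+F(z')-F(z)$ be the chord. Subtract from it the tangent vector whose component in $E$ is $\Delta+A\Lambda(I+\Lambda^2)^{-1}q$. By Eq. (10)–(11), the difference is
$$-A\Lambda(I+\Lambda^2)^{-1}q+B(I+\Lambda^2)^{-1}q+O(\epsilon|\Delta|^2).$$
Up to an error $O(\epsilon|\Delta|^2)$, its norm is
$$\Big(\sum_{i\in J}\frac{q_i^2}{1+\Lambda_{ii}^2}\Big)^{1/2}\le\sum_{i\in J}\frac{|q_i|}{\sqrt{1+\Lambda_{ii}^2}}\le\frac{|s'-s|^2+|\xi|^2}{2t'}=\frac{|W|^2}{2t'}+O(\epsilon|\Delta|^2),$$
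where the second inequality is Eq. (8). Since $|\Delta|\le|W|$ and $t'>t$, Eq. (1) holds once $\epsilon$ is small enough. The parameters are chosen in the order $\epsilon,L,N,\delta$. ∎

**Theorem 4:** Let the entries of the $d\times n$ data matrix be IID from a fixed bounded law of positive variance. Suppose that $n,d\to\infty$ and $\log n=o(d)$. The following statements hold in probability.

*i*) For $t\ge\sqrt2$,
$$\max_{1\le m\le d}\big|\rho(m,t)-\Psi_t(\beta(m))\big|\to0.\tag{12}$$

*ii*) For $t\ge\sqrt3/2$,
$$CCR(m^*(t))\to1-\frac1{4t^2}.\tag{13}$$

*iii*) For $t<1/\sqrt2$ we have $m^*(t)=1$. For $t>1/\sqrt2$ we have $m^*(t)=\Theta(\min(n,d))$ and $CCR(m^*(t))\le1-1/(4t^2)+o(1)$.

***Proof:*** It suffices to show that every subsequence has a further subsequence on which the claims hold. We may therefore assume that $n/d$ converges in $[0,\infty]$, and that the countably many convergences in probability used below hold almost surely.

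*Part I:* We find orthogonal projections $P_m$ of rank at most $m$ such that
$$\max_{m,i,j}\big|\langle P_mx_i,x_j\rangle-CCR(m)\,\delta_{ij}\big|\to0.\tag{14}$$

Standardize the entries by their true mean and variance, and divide by $\sqrt d$. Call the resulting matrix $X$, and put $G=X^TX$. Hoeffding's inequality and $\log n=o(d)$ give $\max_{i,j}|G_{ij}-\delta_{ij}|\to0$. Hence the data is concentrated, and the columns of $X$ differ from the normalized samples by $o(1)$ uniformly. Since $CCR(m)=\max_{\operatorname{rank}P\le m}\operatorname{av}|Px_i|^2$, such a perturbation does not affect Eq. (14).

Let $\mathcal V\subset\mathbb R^n$ consist of the $n^2$ unit vectors $e_i$ and $(e_i\pm e_j)/\sqrt2$, $i<j$. There are three cases.

If $n/d\to\infty$, the Singular Value Bound gives $CCR(m)=m/d+o(1)$ uniformly. Let $P_m$ keep the first $m$ coordinates. Hoeffding's inequality and a union bound over $m,i,j$ prove Eq. (14).

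If $n/d\to0$, the same bound gives $\|G-I\|\to0$. By polar decomposition, we may replace the samples by orthonormal vectors and identify their span with $\mathbb R^n$. Then $CCR(m)=\min(m,n)/n+o(1)$. For $m\ge n$ we take the whole span. For $m<n$ we take a uniformly random $m$-dimensional subspace, as in [12]. By concentration on the sphere, $|P_mv|^2$ is within $n^{-1/4}$ of $m/n$ for all $v\in\mathcal V$ with positive probability. Polarization gives Eq. (14).

In the remaining case, let $\pi_v$ be the spectral measure of $G$ at $v$. Apply the Isotropic Marchenko–Pastur Law at rational $z$, with a union bound over $\mathcal V$. It shows that $\pi_v\to\pi$ weakly along every sequence of vectors $v\in\mathcal V$. The measures $\lambda\,d\pi_v(\lambda)$ have mass $v^TGv\to1$, and $\lambda\,d\pi(\lambda)$ is a probability measure without atoms. Their tail functions therefore converge to its tail function $H$, uniformly in the argument and in $v$.

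Let $P_m$ project onto $m$ leading eigenvectors of $XX^T$, and let $\lambda_m$ be its $m$th largest eigenvalue. Then
$$\int_{\lambda>\lambda_m}\lambda\,d\pi_v\le|P_mXv|^2\le\int_{\lambda\ge\lambda_m}\lambda\,d\pi_v.$$
Polarization gives $\langle P_mx_i,x_j\rangle=H(\lambda_m)\delta_{ij}+o(1)$ uniformly. Averaging the diagonal shows that $H(\lambda_m)=CCR(m)+o(1)$, which proves Eq. (14).

*Part II:* Consider any sequence $m$ with $\beta(m)\to\beta\in(0,1)$, and put $\alpha=\sqrt{1-\beta^2}$. Let $E$ be the range of $P_m$, and write $x_i=u_ia_i+v_ib_i$ with unit vectors $a_i\in E$, $b_i\in E^\perp$ and $u_i,v_i\ge0$. By Eq. (14) and concentration, $(u_i,v_i)\to(\alpha,\beta)$ uniformly. The inner products in Lemma 4 also tend to zero uniformly.

For *i*), apply Lemma 4 to the points $ua_i+vb_i$, with any fixed $(u,v)\in\Omega_t$. This gives
$$\limsup\rho(m,t)\le\operatorname{dist}\big((\alpha,\beta),\Omega_t\big)=\Psi_t(\beta),$$
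where the equality uses $\beta<t$. If the limit of $\beta(m)$ is $0$ or $1$, the same bound follows from $\rho(m,t)\le\beta(m)$. Theorem 3 supplies the reverse inequality. Every sequence $m$ has a subsequence on which $\beta(m)$ converges, so Eq. (12) follows.

Next let $t>1/\sqrt2$ and $0<\beta<1/(2t)$, so that $(\alpha,\beta)\in\Omega_t$. By Eq. (2) we can choose $m$ with $\beta(m)\to\beta$. Lemma 4 now applies to the samples themselves, so eventually $m^*(t)\le m$. Letting $\beta\uparrow1/(2t)$ gives
$$\limsup CCR(m^*(t))\le1-\frac1{4t^2}.$$
For $t\ge\sqrt3/2$ this matches Eq. (6), which proves *ii*).

Finally, the Singular Value Bound gives $CCR(m)=O(m/\min(n,d))$, and the affine span of the data gives $m^*(t)\le\min(n,d)$. The rest of *iii*) follows from Theorem 1. ∎

### 4.2 Examples

**Size of the gain.** The table evaluates the limiting share $1-\rho^2$ of the variance that the best manifold explains on IID data, according to Eq. (12). The columns give the CCR of PCA in the same dimension. The last column comes from Eq. (13).

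| $t$ | CCR = 0.10 | CCR = 0.25 | CCR = 0.50 | CCR = 0.75 | CCR needed for exact fit |
|---|---|---|---|---|---|
| $\sqrt2$ | 0.275 | 0.548 | 0.828 | 0.976 | 0.875 |
| 2 | 0.186 | 0.421 | 0.723 | 0.928 | 0.9375 |
| 5 | 0.123 | 0.301 | 0.578 | 0.826 | 0.99 |

The level $CCR=0.9$ used in the experiments of [4] thus has a geometric meaning for IID data. It selects the least dimension of a manifold of reach $\frac{\sqrt5}{2}D$ through all the samples. When $d\gg n$, Eq. (13) reads $m^*(t)\sim(1-1/(4t^2))\,n$, and the flat limit $t\to\infty$ recovers the dimension $n$ of [4].

**Necessity of restrictions on the reach.** By Theorem 2, Eq. (12) fails at $m=1$ for every $1/2<t<\sqrt2$. The constant $\sqrt2$ is therefore sharp.

Eq. (13) also fails close to the threshold. Consider the $m$-dimensional Veronese manifold $\{qq^T:q\in\mathbb R^{m+1},\ |q|=1\}$. For unit vectors at angle $\theta$, the chord has squared length $2\sin^2\theta$, and its normal component has length $\sqrt2\sin^2\theta$. By Eq. (1), the reach is $1/\sqrt2$.

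The classical equiangular lines spanned by $(e_0\pm\sqrt2e_j)/\sqrt3$, $1\le j\le m$, give $2m$ points on this manifold at mutual distance $4/3$ [13]. Rescaling that distance to $\sqrt2$ makes the reach $3/4$. If $d\ge n^2$, the manifold with $m=\lceil n/2\rceil$ fits in $\mathbb R^d$. The IID data is then the image of a regular simplex of edge $\sqrt2$ under an affine map whose singular values tend to one. By Eq. (1), such a map changes the reach by a factor $1+o(1)$; see also [14].

Hence $CCR(m^*(t))\le1/2+o(1)$ for $1/\sqrt2<t<3/4$ and $d\ge n^2$. This is strictly below $1-1/(4t^2)$.

## 5 Conclusion

Distance concentration fixes the scale at which a manifold effect carries information. Below reach $D/2$, all concentrated data lies on a curve, so an exact fit is no evidence of structure. Above $D/2$, an exact fit in dimension $m$ must be visible in the first $m$ principal components. From reach $D$ onwards, the best non-linear fit to IID data is an explicit function of the CCR, and no concentrated data with the same CCR does better. These formulas give the baseline that manifold fitting achieves on pure noise.

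Two ranges remain open. For $1/\sqrt2<t<\sqrt3/2$ we have determined the order of $m^*(t)$ but not its constant. For $1/\sqrt2<t<\sqrt2$ we have not determined the error in all intermediate dimensions. We have also imposed no bound on volume or diameter. Our lower bounds remain valid under the bounds of that kind used in [6], but our constructions need not satisfy them.
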